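\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ds}{\mathrm{ds}}
\newcommand{\claim}[2]{\medskip\noindent{\bf Claim #1:} {\em #2}\par\smallskip\noindent{\em Proof of Claim #1:} }
\newcommand{\closeclaim}{\hfill$\diamond$\par\medskip}

\begin{document}

\title{Exact capacitated domination: on the minimum number of equilibrium outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The $D$-sets of a capacitated graph are the equilibrium outcomes of a public goods game in which a buyer shares with a limited number of neighbours. A lemma of Gutin, Neary and Yeo shows that there are at least two $D$-sets when every capacity is positive and smaller than the degree. We determine how far the number two can be raised. Every such graph on $n$ vertices has at least $n$ $D$-sets. This is a special case of a bound for all graphs with positive capacities, and that bound is sharp at each of its values from three on. When all capacities equal a fixed $k\ge1$ and the minimum degree is at least $k+s$ for a fixed $s\ge1$, we show that the least possible number of $D$-sets is
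\[
(c_{k,s}+o(1))\,n^{s(sk+1)/(s+1)}
\]
with an explicit constant $c_{k,s}$. For $k\ge2$ the asymptotically optimal examples are incidence graphs of approximate block designs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A {\it capacitated graph} is a graph $G$ together with a non-negative integer $\kappa(v)$ for each vertex $v$. In the model of \citet{GGHN}, the vertices are people who all want access to a costly good. A person $v$ who buys it shares it with exactly $\kappa(v)$ neighbours, or with all of them if there are fewer. In equilibrium nobody shares with a buyer, and somebody shares with each non-buyer. The set of buyers in an equilibrium is called a {\it $D$-set}. If no capacity is smaller than the degree, the $D$-sets are the maximal independent sets, as in the model of \citet{BK}.

The fewer $D$-sets a network has, the sharper the prediction of the model. \citet{GNY} characterised the capacitated graphs with only one $D$-set, and proved that recognising them is {\sf co-NP}-complete. Their analysis splits the vertices into three sets. The set $X$ consists of the vertices able to share with all their neighbours, $Y$ of the other vertices adjacent to $X$, and $Z$ of the rest. For positive capacities, their Lemma~2 says that an edge inside $X\cup Z$ forces at least two $D$-sets.

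In many applications everybody has more friends than places to offer, so that $X=\emptyset$ and $Z=V(G)$. Uniqueness is then impossible, but the lemma leaves room for huge networks with just a handful of outcomes. This does happen without capacity constraints, since a complete bipartite graph has only two maximal independent sets. We therefore ask two questions.

\medskip
{\sc Arbitrary Capacities}: {\em how few $D$-sets can there be if all capacities are positive and many vertices lie on edges inside $Z$?}

\medskip
{\sc Uniform Capacity}: {\em how few $D$-sets can a graph on $n$ vertices have if every capacity is $k$ and every degree is at least $k+s$?}

\medskip
We answer the first question exactly. If $G[Z]$ has $r$ non-isolated vertices then there are at least $r$ $D$-sets, and for every $r\ge3$ there may be exactly $r$ (Theorem~\ref{thm:linear}).

We answer the second question asymptotically, including the leading constant. For fixed $k,s\ge1$ the minimum is
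\[
(c_{k,s}+o(1))\,n^{s(sk+1)/(s+1)}
\]
(Theorem~\ref{thm:main}). For instance, with capacity $2$ and minimum degree at least $3$ it is $(\sqrt{27/2}+o(1))\,n^{3/2}$. The natural candidate $K_{k+s,n-k-s}$ has order $n^{sk}$ $D$-sets, and so has the right exponent only when $k=1$. For $k\ge2$ we use incidence graphs of approximate designs. The same method gives the best possible order of growth in the lemma of Gutin et al.\ for a fixed uniform capacity $k\ge1$, with no assumption on degrees. If $G[X\cup Z]$ has $r$ non-isolated vertices, then there are $\Omega(r^{(k+1)/2})$ $D$-sets (Corollary~\ref{cor:XZ}).

As far as we know, two was the best lower bound previously available in these settings. \citet{GNY} note that complete graphs can have exponentially many $D$-sets, \citet{GGHN} bound the sizes of $D$-sets, and \citet{DGJNY} study existence, complexity and efficiency in directed networks. The closest extremal problem is that of \citet{CW}, who minimise the number of maximal independent sets over graphs in which no two vertices have the same neighbourhood. Their minimum is logarithmic in general and linear for bipartite graphs. Our bounds need no such restriction on neighbourhoods.

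Several ideas come from earlier work. Extending a partial equilibrium, and deleting an edge whose ends can both spare it, are steps in the existence proof of \citet{GGHN}. Ruling out a set of buyers because too many vertices would depend on them is the mechanism behind the characterisation in \citet{GNY}. We also use the expansion lemma from kernelization \citep[see][Chapter~2]{Cygan}, and theorems of \citet{Rodl} and \citet{dBE}.

Section~\ref{sec:prel} contains definitions, examples and two basic lemmas. Section~\ref{sec:linear} treats arbitrary positive capacities. In Section~\ref{sec:structure} we describe the graphs with uniform capacity that have few $D$-sets, and in Section~\ref{sec:main} we use this description to find the minimum. Open questions are collected in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prel}

Graphs are finite and simple. We write $d(v)$ for the degree of $v$, $N(S)$ for the set of vertices with a neighbour in $S$, and $N[S]=N(S)\cup S$. The number of non-isolated vertices of a graph $F$ is denoted by $r(F)$.

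\begin{definition}
A set $D\subseteq V(G)$ is a {\em $D$-set} of $(G,\kappa)$ if there are sets $T_v\subseteq N(v)$, for $v\in D$, such that $|T_v|=\min\{d(v),\kappa(v)\}$ and $\bigcup_{v\in D}T_v=V(G)\setminus D$. We say that $v$ {\em serves} the vertices of $T_v$.
\end{definition}

The edges from each $v\in D$ to $T_v$ form what \citet{GNY} call a Nash subgraph. We denote the number of $D$-sets by $\ds(G,\kappa)$, or by $\ds(G,k)$ if all capacities equal $k$. \citet{GGHN} proved the following; a proof also appears in \citet[Appendix~A]{GNY}.

\begin{theorem}\label{thm:exist}
For every capacitated graph, $\ds(G,\kappa)\ge1$.
\end{theorem}

The three sets from the introduction are
\[
X=\{v\mid d(v)\le\kappa(v)\},\qquad Y=N(X)\setminus X,\qquad Z=V(G)\setminus(X\cup Y).
\]
The next three examples mark the limits of what can be proved.

Let $G_1$ be a star with at least two vertices and with $\kappa=d$. It has two $D$-sets, although $G_1[X]=G_1$. Thus, for unrestricted capacities, many edges inside $X$ need not give many $D$-sets.

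For $r\ge3$, let $G_2$ be obtained from $K_{2,r-1}$, with parts $\{y,z\}$ and $B$, by attaching two leaves to $y$. Let all capacities be $1$. Then $Z=B\cup\{z\}$ and $r(G_2[Z])=r$. No $D$-set contains $y$, since $y$ would have to serve both leaves. So a $D$-set either omits $z$ and contains $B$, or contains $z$ and omits exactly one vertex of $B$. All these choices occur, and $\ds(G_2,1)=r$.

For $k\ge1$ and $n\ge2k+2$, let $G_3=K_{k+1,n-k-1}$ with $\kappa=d-1$. A $D$-set induces a graph of maximum degree at most $1$, so it is either a whole part or consists of one vertex from each part. Hence there are at most $(k+1)n$ $D$-sets, although $X=\emptyset$ and all capacities are at least $k$. This shows that ``equal to $k$'' cannot be replaced by ``at least $k$'' in our results on uniform capacity $k\ge2$.

For inductive arguments we need a slightly more general object.

\begin{definition}
A {\em system} is a triple $(G,\kappa,\sigma)$, where $\kappa$ and $\sigma$ are non-negative integer functions on $V(G)$ with $\kappa+\sigma\ge d$. We call $\sigma(v)$ the {\em slack} of $v$. A set $D\subseteq V(G)$ is a {\em solution} if every $v\in D$ has at most $\sigma(v)$ neighbours in $D$, and there are sets $T_v\subseteq N(v)$, for $v\in D$, with $|T_v|\le\kappa(v)$ and with union $V(G)\setminus D$.
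\end{definition}

We regard a capacitated graph as a system with $\sigma=\max\{d-\kappa,0\}$. Its solutions are precisely its $D$-sets, since the slack condition allows each $T_v$ to be enlarged outside $D$ to size $\min\{d(v),\kappa(v)\}$. Raising capacities or slacks preserves solutions, so by Theorem~\ref{thm:exist} every system has a solution. An isolated vertex belongs to every solution, and the system with no vertices has one solution.

\begin{definition}
Let $S\subseteq V(G)$, and let each $v\in S$ serve a set $T_v\subseteq N(v)\setminus S$ with
\[
d(v)-\sigma(v)\le|T_v|\le\kappa(v).
\]
Let $R$ be the set of vertices that are neither in $S$ nor served. These data form a {\em partial solution} if every $v\in R$ has at most $\sigma(v)$ neighbours in $S$. Its {\em residual system} has graph $G[R]$, capacities $\kappa(v)$ and slacks $\sigma(v)-|N(v)\cap S|$.
\end{definition}

If $v\in S$ has at most $\sigma(v)$ neighbours in $S$, then any $\min\{\kappa(v),|N(v)\setminus S|\}$ of its neighbours outside $S$ can be taken as $T_v$. If moreover $\kappa(v)\ge1$, we can therefore make $v$ serve any one prescribed neighbour outside $S$.

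\begin{lemma}\label{lem:ext}
If $D'$ is a solution of the residual system of a partial solution on $S$, then $S\cup D'$ is a solution of the original system.
\end{lemma}
\begin{proof}
A vertex $v\in S$ has at most $d(v)-|T_v|\le\sigma(v)$ neighbours in $S\cup D'$. A vertex $v\in D'$ has at most $\sigma(v)$ such neighbours by the choice of its residual slack. The vertices of $R\setminus D'$ are served by $D'$, and those outside $S\cup R$ are served by $S$.
\end{proof}

We call such a set $S\cup D'$ an {\em extension}. Every partial solution has an extension. Each extension avoids the vertices served by $S$ and contains the isolated vertices of $G[R]$.

\begin{lemma}\label{lem:X}
Let $(G,\kappa)$ be a capacitated graph and let $J$ be a maximal independent set of $G[X]$. Then some $D$-set meets $X$ exactly in $J$. Furthermore, let $U$ be the set of non-isolated vertices of $G-N[J]$. Then $|U|\ge r(G[Z])$, and $(G[U],\kappa,d_G-\kappa)$ is a system with positive slacks and at most $\ds(G,\kappa)$ solutions.
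\end{lemma}
\begin{proof}
Let each vertex of $J$ serve all its neighbours. This is a partial solution whose residual system has graph $G-N[J]$ and unchanged slacks. Since $X\subseteq N[J]$ and $Z\cap N[J]=\emptyset$, all the assertions follow from Lemma~\ref{lem:ext}.
\end{proof}

\section{Number of $D$-sets for Arbitrary Positive Capacities}\label{sec:linear}

In this section we answer the first question. We will use the following counting fact twice.

\begin{lemma}\label{lem:trace}
Let $B'\subseteq B$, $|B'|=p$, $|B|=g$ and $1\le c\le g-1$. Then the $c$-subsets of $B$ have at least $\min\{p+1,g\}$ different intersections with $B'$.
\end{lemma}
\begin{proof}
The cases $p=0$ and $p=g$ are clear. Otherwise $\max\{0,c-g+p\}<\min\{c,p\}$. So, for some $0\le i<p$, all subsets of $B'$ of sizes $i$ and $i+1$ occur. There are $\binom{p+1}{i+1}\ge p+1$ of them.
\end{proof}

\begin{theorem}\label{thm:linear}
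If all capacities are positive, then $\ds(G,\kappa)\ge r(G[Z])$. In particular, if $1\le\kappa(v)<d(v)$ for every vertex $v$, then $\ds(G,\kappa)\ge|V(G)|$. For every $r\ge3$ there is a graph with all capacities $1$ and $\ds(G,1)=r(G[Z])=r$.
\end{theorem}

\begin{proof}
The graph $G_2$ proves the last statement. By Lemma~\ref{lem:X}, it remains to show that every system $(G,\kappa,\sigma)$ with positive capacities and positive slacks has at least $\max\{1,r(G)\}$ solutions.

Take a counterexample with $|V(G)|+|E(G)|$ minimum. The number of solutions is multiplicative over components, and a product of integers greater than $1$ is at least their sum. Hence $G$ is connected and has $n\ge2$ vertices, and there are fewer than $n$ solutions. Lowering capacities and slacks creates no new solution, so we may assume that $\kappa(v)+\sigma(v)=\max\{d(v),2\}$ for all $v$. Let $V_1$ be the set of vertices of slack $1$, and let $V_2=V(G)\setminus V_1$. The vertices of $V_2$ have degree at least $3$.

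\claim{A}{The set $V_2$ is independent.}
Otherwise delete an edge inside $V_2$ and lower the slacks of its ends by one. The new system has positive slacks and no isolated vertex, so it has at least $n$ solutions. All of them are solutions of the original system, a contradiction.
\closeclaim

\claim{B}{Every vertex has degree at least $2$.}
If $n=2$ there are three solutions, so $n\ge3$. Suppose that a vertex $y$ has a neighbour of degree $1$. Let $Q$ be the set of all such neighbours of $y$, and let $p=|Q|$. Then $d(y)\ge2$ and $1\le\kappa(y)\le d(y)-1$.

Take $S=Q$, with every vertex of $Q$ serving $y$. The residual system has unchanged slacks and no isolated vertex. So at least $\max\{1,n-p-1\}$ solutions omit $y$.

Next take $S=\{y\}$, with $y$ serving any $\kappa(y)$-subset $T_y$ of $N(y)$. This is a partial solution because slacks are positive, and its extensions meet $Q$ in $Q\setminus T_y$. By Lemma~\ref{lem:trace}, at least $\min\{p+1,d(y)\}$ solutions contain $y$. Either $d(y)>p$, or $d(y)=p$ and $n=p+1$. In both cases we have found $n$ solutions, a contradiction.
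\closeclaim

From now on $\kappa(v)=d(v)-\sigma(v)\le d(v)-1$ for all $v$.

\claim{C}{Every vertex of $V_1$ has at least two neighbours in $V_1$.}
Suppose that $x\in V_1$ has at most one. By Claim~B it has a neighbour $u\in V_2$. Take $S=\{x\}$, with $x$ serving $T=N(x)\setminus\{u\}$. Only the slack of $u$ drops, so the residual system has positive slacks. Let $Q$ be its set of isolated vertices. By minimality, at least
\begin{equation}\label{eq:base}
n-1-|T|-|Q|
\end{equation}
solutions contain $x$ and avoid $T$.

The vertex $u$ has at least three neighbours, all in $V_1$, whereas $T\cup\{x\}$ contains at most two vertices of $V_1$. Hence $u\notin Q$, and so $N(Q)\subseteq T$. For $y\in T$ put $p_y=|N(y)\cap Q|$. Claim~B gives
\begin{equation}\label{eq:py}
\sum_{y\in T}(1+p_y/2)\ge|T|+|Q|.
\end{equation}

Let $y\in T\cap V_2$. Take $S=\{x,y\}$, let $x$ serve $N(x)\setminus\{y\}$, and let $y$ serve any $\kappa(y)$-subset $T_y$ of $N(y)\setminus\{x\}$. No remaining vertex is adjacent to $x$, so this is a partial solution. Its extensions meet $T$ in $\{y\}$ and meet $Q$ in $Q\setminus T_y$. We have $1\le\kappa(y)\le d(y)-2$ and $d(y)-1\ge\max\{2,p_y\}$. By Lemma~\ref{lem:trace}, at least
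\[
\min\{p_y+1,d(y)-1\}\ge1+p_y/2
\]
solutions contain $x$ and meet $T$ in $\{y\}$.

Suppose first that $T\subseteq V_2$. Taking $S=\{u\}$ and letting $x$ be among the vertices served, we get a solution that omits $x$. With (\ref{eq:base}) and (\ref{eq:py}), this gives $n$ solutions.

Otherwise $T$ contains exactly one vertex $y$ of $V_1$. For each $z\in N(y)$ take $S=\{y,z\}$, let $y$ serve $N(y)\setminus\{z\}$, and let $z$ serve $\kappa(z)$ neighbours other than $y$. This is a partial solution whose extensions meet $N[y]$ in $\{y,z\}$. So at least
\[
d(y)\ge\max\{2,p_y+1\}\ge3/2+p_y/2
\]
solutions contain $y$, and none of them was counted before. By (\ref{eq:base}) and (\ref{eq:py}), the number of solutions is at least $n-1/2$, and hence at least $n$. Both cases give a contradiction.
\closeclaim

Let $F$ consist of all edges inside $V_1$ and one edge at each vertex of $V_2$. Claims~A and~C give $|F|\ge n$. For a solution $D$, let $j(D)$ be the number of edges of $F$ inside $D$. These edges form a matching, because a vertex of $V_1\cap D$ has at most one neighbour in $D$ and a vertex of $V_2$ lies on only one edge of $F$.

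\claim{D}{For each $e\in F$, the sum of $1/j(D)$ over the solutions $D$ containing both ends of $e$ is at least $1$.}
Write $e=yz$ with $y\in V_1$. Let $z$ serve a $\kappa(z)$-subset $T_z$ of $N(z)\setminus\{y\}$, and let $J$ be a maximal independent subset of $N(z)\setminus(N[y]\cup T_z)$. If $z\in V_1$ then $J=\emptyset$, and otherwise $J\subseteq V_1$ by Claim~A. Let each $v\in J\cup\{y\}$ serve $N(v)\setminus\{z\}$.

The set $S=J\cup\{y,z\}$ induces a star with centre $z$, and by the maximality of $J$ all of $N(S)\setminus S$ is served. We thus have a partial solution with residual graph $G-N[S]$ and unchanged slacks. Put $r'=r(G-N[S])$. By minimality there are at least $\max\{1,r'\}$ extensions. In an extension $D$, the star $G[S]$ is a component of $G[D]$. Since $r'\ne1$, it follows that $j(D)\le1+r'/2\le\max\{1,r'\}$.
\closeclaim

Add the inequalities of Claim~D over all $e\in F$. Each solution contributes at most $1$ in total, so there are at least $|F|\ge n$ solutions. This final contradiction proves the theorem.
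\end{proof}

\section{Structure of Graphs with Uniform Capacity and Few $D$-sets}\label{sec:structure}

Fix integers $k,s\ge1$. A {\em $(k,s)$-system} is a system without isolated vertices in which all capacities equal $k$ and all slacks are at least $s$. A graph with capacity $k$ and minimum degree at least $k+s$ is an example. For a $(k,s)$-system on $n$ vertices put
\[
b=k+s,\qquad \alpha=\frac{s(sk+1)}{s+1},\qquad \ell=n^{1/(s+1)},
\]
so that $n^\alpha=\ell^{s(sk+1)}$. For each vertex $v$ fix a set $\Gamma(v)$ of $\min\{d(v),b\}$ neighbours. For $W\subseteq V(G)$ define
\[
\Lambda(W)=\{v\in V(G)\mid |\Gamma(v)\cap W|\ge s+1\}.
\]
A vertex $v\notin\Lambda(W)$ has at most $\max\{s,d(v)-k\}\le\sigma(v)$ neighbours in $W$.

The next theorem shows that a system with few solutions consists almost entirely of an independent set with a small neighbourhood. It also lets us prescribe a solution exactly on these two sets. Its asymptotic estimates depend only on $k$, $s$ and $C$.

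\begin{theorem}\label{thm:structure}
Fix $C>0$ and let $n$ be sufficiently large. If a $(k,s)$-system on $n$ vertices has at most $Cn^\alpha$ solutions, then it has an independent set $I$ such that, with $A=N(I)$, the following hold.
\begin{description}
\item[(a)] $|I|=n-o(n)$ and $|A|=O(\ell)$.
\item[(b)] Let $W\subseteq A$ with $|W|\le s+1$. For each $w\in W$ let $T_w$ be a $k$-subset of $N(w)\setminus W$, and suppose that $T=\bigcup_{w\in W}T_w$ contains $\Lambda(W)$. Then some solution $D$ satisfies $D\cap A=W$ and $D\cap I=I\setminus T$.
\end{description}
\end{theorem}

\begin{proof}
Let $t$ be the number of solutions and put $\beta=\bigl(2\binom b{s+1}\bigr)^{1/(s+1)}$. Suppose that a random set $W$ contains each given set of $s+1$ vertices with probability at most $(\beta\ell)^{-(s+1)}$. Then the union bound gives
\begin{equation}\label{eq:random}
\Pr[\Lambda(W)\ne\emptyset]\le n\binom b{s+1}(\beta\ell)^{-(s+1)}=\frac12 .
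\end{equation}

\claim{A}{$G$ has a vertex cover of size $O(\ell\log n)$.}
Let $j=\lfloor\log_2t\rfloor+2=O(\log n)$, and suppose that $G$ has a matching with $\nu\ge\beta j\ell$ edges. Choose $j$ of them uniformly at random, and form $W$ by taking a random end of each. A given set of $s+1$ vertices lies in $W$ with probability at most $(j/\nu)^{s+1}$. By (\ref{eq:random}), there are $j$ edges for which at least $2^{j-1}$ of the sets $W$ have $\Lambda(W)=\emptyset$.

For such a set $W$, every vertex $v$ has at most $\sigma(v)$ neighbours in $W$. So there is a partial solution on $W$ in which every $w\in W$ serves its matching partner. An extension meets the ends of the $j$ edges exactly in $W$. Hence $t\ge2^{j-1}>t$, a contradiction. The ends of a maximal matching now form the required cover.
\closeclaim

Put $h=s(sk+1)+1$ and $q=kh+1$. Among the sets $I$ disjoint from this vertex cover, choose one maximising $|I|-q|N(I)|$, and let $A=N(I)$. Comparison with the whole complement of the cover shows that $|I|=n-O(\ell\log n)=n-o(n)$.

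We now follow the usual proof of the expansion lemma. Every $A'\subseteq A$ has at least $q|A'|$ neighbours in $I$, as otherwise deleting these neighbours from $I$ would increase $|I|-q|N(I)|$. By Hall's theorem there are pairwise disjoint sets $I_a\subseteq N(a)\cap I$, for $a\in A$, each of size $q$.

\claim{B}{Statement (b) holds whenever $|W|\le h$.}
Let $S=W\cup(I\setminus T)$ and let each $w\in W$ serve $T_w$. A vertex $v\in I\setminus T$ is not in $\Lambda(W)$ and has no neighbour in $I$. So it has at most $\sigma(v)$ neighbours in $S$ and can serve any prescribed neighbour outside $S$. As $|T|\le kh<q$, we can arrange that every $a\in A\setminus W$ is served by a vertex of $I_a\setminus T$.

A vertex $v$ that is neither in $S$ nor served lies outside $A\cup I\cup T$. It has no neighbour in $I$ and is not in $\Lambda(W)$, so it has at most $\sigma(v)$ neighbours in $S$. We have a partial solution, and any extension is as required.
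\closeclaim

Since $h\ge s+1$, only the bound on $|A|$ remains. Suppose that $|A|\ge\beta h\ell$. By (\ref{eq:random}), at least half of the $h$-subsets $W$ of $A$ have $\Lambda(W)=\emptyset$. Claim~B, with $T_w\subseteq I_w$, gives a different solution for each of them. Thus $t=\Omega(\ell^h)=\Omega(\ell n^\alpha)$, which is impossible for large $n$.
\end{proof}

Whenever Theorem~\ref{thm:structure} applies, we write
\[
E_a=\{v\in I\mid a\in\Gamma(v)\}\quad\text{and}\quad e_a=|E_a|\qquad(a\in A).
\]
Suppose that $A'\subseteq A$ and $\sum_{a\in A'}e_a\ge|I|$; this holds in particular for $A'=A$. Since $\binom ek\ge\max\{e-k,0\}^k/k!$, convexity gives
\begin{equation}\label{eq:convex}
\sum_{a\in A'}\binom{e_a}{k}\ \ge\ \frac{(|I|-k|A|)^k}{k!\,|A|^{k-1}}\ =\ \Omega(\ell^{sk+1}).
\end{equation}

\begin{corollary}\label{cor:XZ}
For each $k\ge1$ there is $c_k>0$ such that every graph with all capacities equal to $k$ satisfies
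\[
\ds(G,k)\ge c_k\,r(G[X\cup Z])^{(k+1)/2}.
\]
\end{corollary}
\begin{proof}
No edge joins $X$ to $Z$, so $r=r(G[X\cup Z])$ equals $r(G[X])+r(G[Z])$. By Theorem~\ref{thm:exist} we may assume that $r$ is large.

If $r(G[X])\ge r/2$, then $G[X]$ has at least $r/4$ edges and maximum degree at most $k$. A greedy choice gives an induced matching with at least $r/(8k^2)$ edges. Different choices of one end from each edge extend to different maximal independent sets of $G[X]$. By Lemma~\ref{lem:X}, $\ds(G,k)\ge2^{r/(8k^2)}$.

Otherwise Lemma~\ref{lem:X} gives a $(k,1)$-system with $n\ge r/2$ vertices and at most $\ds(G,k)$ solutions. If it has more than $n^{(k+1)/2}$ solutions, we are done. If not, apply Theorem~\ref{thm:structure}(b) with $W=\{a\}$ and with every $k$-subset of $E_a$, for all $a\in A$. By (\ref{eq:convex}) this gives $\Omega(n^{(k+1)/2})$ different solutions.
\end{proof}

The case $s=1$ of Theorem~\ref{thm:main} below shows that Corollary~\ref{cor:XZ} is best possible up to the value of $c_k$.

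\section{Minimum Number of $D$-sets for Uniform Capacity}\label{sec:main}

Let $\lambda=k+2$ if $s=1$, and $\lambda=k+1$ if $s\ge2$. Equivalently, $\lambda$ is the least integer with $s(\lambda-k)>1$. Define $c_{1,s}=(s+1)/s!$ and, for $k\ge2$,
\[
c_{k,s}=\frac1{s!}\left(\frac{(k+s)^k}{k!}\right)^{s}\left(\frac{\lambda\,(k-1)!}{(k+s)!}\right)^{s(k-1)/(s+1)}.
\]

Our examples rely on two facts about set systems. The first is the theorem of \citet{Rodl}. For fixed $b>s+1$, an $m$-set has a family of $b$-subsets such that no $(s+1)$-subset lies in two members and only $o(m^{s+1})$ lie in none. The second is a known extension of the theorem of \citet{dBE}.

\begin{lemma}\label{lem:dBE}
Let $j>i\ge2$. Consider a family of proper subsets of a $j$-set, each of size at least $i$, such that every $i$-subset lies in exactly one member. Then the family has at least $j$ members.
\end{lemma}
\begin{proof}
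The case $i=2$ is the de Bruijn--Erd\H{o}s theorem. For $i>2$, choose a member and a point $u$ outside it. The members containing $u$, with $u$ removed, satisfy the hypothesis for $j-1$ and $i-1$. By induction there are at least $j-1$ of them.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $k,s\ge1$. As $n\to\infty$, the minimum of $\ds(G,k)$ over all graphs $G$ with $n$ vertices and minimum degree at least $k+s$ is
\[
(c_{k,s}+o(1))\,n^{s(sk+1)/(s+1)}.
\]
This value is attained by bipartite graphs.
\end{theorem}

\begin{proof}
When proving lower bounds we may assume that $\ds(G,k)\le2c_{k,s}n^\alpha$, and so use the sets $I$, $A$ and $E_a$ of Section~\ref{sec:structure}. Every set $\Gamma(v)$ then has exactly $b$ elements.

\medskip
\noindent{\bf Case 1: $k=1$.} Here $\alpha=s$. Consider $K_{s+1,n-s-1}$ for large $n$. A $D$-set cannot contain the whole small part, which would then have to serve the whole large part. A $D$-set with $j\le s$ vertices in the small part omits at most $j$ vertices of the large part. So there are at most $(s+1)\binom ns+O(n^{s-1})$ $D$-sets.

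For the lower bound, take any $s$ vertices $v_1,\dots,v_s$ of $I$. Choose distinct vertices $w_i\in\Gamma(v_i)$ and let $W=\{w_1,\dots,w_s\}$. As $|\Gamma(v_i)|=s+1$, any one $w_i$ can be replaced by a vertex of $\Gamma(v_i)\setminus W$. This gives $s+1$ different sets of distinct representatives. Apply Theorem~\ref{thm:structure}(b) to each of them, with $v_i$ served by its representative. We obtain $(s+1)\binom{|I|}s$ different $D$-sets, as required.

\medskip
\noindent{\bf Case 2: $k\ge2$.} Put
\[
m_0=\left(\frac{b!\,n}{\lambda\,(k-1)!}\right)^{1/(s+1)},\qquad
\Phi=\frac{(bn)^k}{k!\,m_0^{k-1}}=\Theta(\ell^{sk+1}).
\]
Then $\Phi^s/s!=c_{k,s}n^\alpha$ and
\begin{equation}\label{eq:m0}
n\binom b{s+1}=\lambda\,\frac{m_0^{s+1}}{(s+1)!}.
\end{equation}

\medskip
\noindent{\it The construction.} Take R\"odl's family on the point set $\mathbb Z_m$, and form $\lambda$ copies of it by applying independent uniformly random permutations. Two given members of different copies share at least $s+2$ points with probability $O(m^{-s-2})$, and there are $O(m^{2s+2})$ such pairs. So we can fix permutations for which only $O(m^s)$ pairs do so. Delete the members involved. Then add to each copy all $(s+1)$-sets that it does not cover.

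Call the members of the resulting $\lambda$ families {\em cores}, counting a set once for each family that contains it. They have the following properties.
\begin{description}
\item[(i)] Every $(s+1)$-set lies in exactly one core of each family.
\item[(ii)] Cores of different families share at most $s+1$ points.
\item[(iii)] All cores have size $b$, except for $o(m^{s+1})$ cores of size $s+1$.
\end{description}
The number of cores is therefore $g(m)=(1+o(1))\lambda\binom m{s+1}/\binom b{s+1}$. Given $n$, take the largest $m$ with $m+g(m)\le n$. Then $g(m)=n-o(n)$, and $m=(1+o(1))m_0$ by (\ref{eq:m0}).

We turn each core into a {\em block} of size $b$. A core of size $b$ is left as it is. In a smaller core we choose a point $u$ and add as many points from $\{u+1,\dots,u+b-1\}$ as are needed. We then select $n-m-g(m)=o(n)$ of the blocks and duplicate each of them once. Let $G$ be the bipartite incidence graph of points and blocks. It has $n$ vertices, and every block has degree $b$.

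By (i), each point lies in $\Theta(m^s)$ cores. A block containing $u$ comes from a core containing one of $u,u-1,\dots,u-b+1$, so each point has degree $\Theta(m^s)$. In particular, $G$ has minimum degree $b$ when $n$ is large. Again by (i), a point lies in at most
\[
\lambda\binom{m-1}s\Big/\binom{b-1}s=(1+o(1))\frac{bn}{m_0}
\]
cores of size $b$. The enlarged and the duplicate blocks account for $o(m^{s+1})$ edges, and each of these edges raises $\sum_{u\in\mathbb Z_m}d(u)^k$ by $O(m^{s(k-1)})$. Hence
\begin{equation}\label{eq:moment}
\sum_{u\in\mathbb Z_m}\binom{d(u)}k\le(1+o(1))\Phi .
\end{equation}

A $D$-set is determined by the set $W$ of points that it contains and the set $T$ of blocks that it omits. The set $T$ is the union of the $k$-sets served by the points of $W$, so $|T|\le k|W|$. A block with at least $s+1$ points in $W$ has fewer than $k$ neighbours outside the $D$-set, and so belongs to $T$.

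\claim{A}{Every $D$-set of $G$ has $|W|\le s+1$.}
Suppose that $j=|W|\ge s+2$. If some core contains $W$, then by (i) and (ii) each of the other families has $\binom j{s+1}\ge j$ cores meeting $W$ in exactly $s+1$ points. Thus $|T|\ge1+(\lambda-1)j>kj$.

If no core contains $W$, consider the cores of one family that meet $W$ in at least $s+1$ points. Their intersections with $W$ satisfy Lemma~\ref{lem:dBE} with $i=s+1$, so there are at least $j$ of them. Thus $|T|\ge\lambda j>kj$. Both conclusions contradict $|T|\le k|W|$.
\closeclaim

By (\ref{eq:moment}), at most $(1+o(1))\Phi^j/j!$ $D$-sets have $|W|=j$, for each $j\le s$. If $|W|=s+1$, then $T$ consists of $\lambda$ blocks determined by $W$ and at most $(s+1)k-\lambda$ other neighbours of $W$. The number of such $D$-sets is
\[
O\bigl(m^{s+1+s((s+1)k-\lambda)}\bigr)=O\bigl(n^\alpha m^{1-s(\lambda-k)}\bigr)=o(n^\alpha).
\]
Therefore $\ds(G,k)\le(1+o(1))\Phi^s/s!$.

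\medskip
\noindent{\it The lower bound.} Now let $G$ be any graph with $n$ vertices, minimum degree at least $b$ and at most $2c_{k,s}n^\alpha$ $D$-sets. We have $\sum_{a\in A}e_a=b|I|$ and $e_a\le|I|$ for all $a$. We first show that very large values of $e_a$ contribute little to this sum.

\claim{B}{$\sum_{a\in A}e_a^k=O(\ell^{sk+1})$.}
Count the sequences $(w_1,T_1,\dots,w_s,T_s)$ in which the $w_i$ are distinct vertices of $A$ and $T_i$ is a $k$-subset of $E_{w_i}$. After at most $s-1$ vertices are removed from $A$, the remaining $e_a$ still sum to at least $|I|$. By (\ref{eq:convex}), the number of sequences is at least
\[
\Omega\bigl(\ell^{(sk+1)(s-1)}\bigr)\sum_{a\in A}\binom{e_a}k .
\]
Since $\Lambda(W)=\emptyset$ whenever $|W|=s$, Theorem~\ref{thm:structure}(b) gives a $D$-set for each sequence. This $D$-set determines $\{w_1,\dots,w_s\}$ and $T_1\cup\dots\cup T_s$, so it arises from $O(1)$ sequences. Hence $\sum_a\binom{e_a}k=O(\ell^{sk+1})$. The claim follows, as $e^k\le k^k\bigl(\binom ek+1\bigr)$ and $|A|=O(\ell)$.
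\closeclaim

Fix a small $\varepsilon>0$. Let
\[
M=\{a\in A\mid\varepsilon\ell^s\le e_a\le\ell^s/\varepsilon\},
\]
and from now on write $m=|M|$. The values $e_a$ below this range sum to $O(\varepsilon n)$, because $|A|=O(\ell)$. By Claim~B, those above it sum to at most $(\varepsilon/\ell^s)^{k-1}\sum_ae_a^k=O(\varepsilon n)$. So there is a constant $K$, depending only on $k$ and $s$, such that $\sum_{a\in M}e_a\ge(1-K\varepsilon)bn$ for large $n$.

We assume that $K\varepsilon<1/2$, and allow all further asymptotic estimates to depend on $\varepsilon$. Then $m=\Theta(\ell)$, and $e_a=\Theta(\ell^s)$ for $a\in M$. By convexity,
\begin{equation}\label{eq:psi}
\Psi:=\sum_{a\in M}\frac{e_a^k}{k!}\ \ge\ (1-K\varepsilon)^k\left(\frac{m_0}m\right)^{k-1}\Phi .
\end{equation}
As $\varepsilon$ is arbitrary, it suffices to prove that
\begin{equation}\label{eq:goal}
\ds(G,k)\ge(1-K\varepsilon)^{ks}\,\Phi^s/s!-o(n^\alpha).
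\end{equation}

\claim{C}{At least $\Psi^s/s!-o(n^\alpha)$ $D$-sets meet $A$ in exactly $s$ vertices.}
The sum of $|E_a\cap E_{a'}|$ over all pairs is at most $\binom b2n$. So only $O(\ell^{3/2})$ pairs have $|E_a\cap E_{a'}|>\ell^{s-1/2}$. Let $W$ be an $s$-subset of $M$ containing no such pair. For each $w\in W$, choose a $k$-subset $T_w$ of $E_w$ that avoids $E_{w'}$ for all other $w'\in W$. By Theorem~\ref{thm:structure}(b), this gives $(1-o(1))\prod_{w\in W}(e_w^k/k!)$ different $D$-sets meeting $A$ in $W$.

Only $o(\ell^s)$ ordered $s$-tuples from $M$ contain a repeated vertex or an excluded pair. They contribute $o(\ell^s)\cdot O(\ell^{s^2k})=o(n^\alpha)$ to the expansion of $\Psi^s$, and the claim follows.
\closeclaim

In view of (\ref{eq:psi}), a graph can have few $D$-sets only if $m$ is large. The next claim will limit $m$.

\claim{D}{Only $O(\ell^s)$ of the $(s+1)$-subsets $W$ of $M$ have $|\Lambda(W)|\le k$.}
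Let $W$ be such a set and pick $w_0\in W$. Every vertex of $\Lambda(W)$ is adjacent to all of $W$, and so lies outside $W$. Fix a $k$-set $T_{w_0}$ with $\Lambda(W)\subseteq T_{w_0}\subseteq\Lambda(W)\cup E_{w_0}$. For each of the other $s$ vertices $w\in W$, let $T_w$ be any $k$-subset of $E_w$.

There are $\Omega(\ell^{s^2k})$ choices, and each union arises from $O(1)$ of them. By Theorem~\ref{thm:structure}(b), $\Omega(\ell^{s^2k})$ $D$-sets meet $A$ in $W$. The claim follows because there are $O(\ell^{s^2k+s})$ $D$-sets altogether.
\closeclaim

A vertex belongs to $\Lambda(W)$ for exactly $\binom b{s+1}$ sets $W$ of size $s+1$. By (\ref{eq:m0}),
\begin{equation}\label{eq:double}
\sum_{W\subseteq M,\ |W|=s+1}|\Lambda(W)|\ \le\ \lambda\,\frac{m_0^{s+1}}{(s+1)!}.
\end{equation}
If $s\ge2$ then $\lambda=k+1$, so Claim~D and (\ref{eq:double}) give $m\le(1+o(1))m_0$. Now (\ref{eq:goal}) follows from (\ref{eq:psi}) and Claim~C. It follows in the same way if $s=1$ and $m\le m_0$.

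We are left with $s=1$ and $m=\rho m_0$, where $1<\rho=O(1)$. Here $\lambda=k+2$ and $bn=(1+2/k)m_0^2$, so
\begin{equation}\label{eq:phi}
\Phi=\Bigl(1+\frac2k\Bigr)^k\frac{m_0^{k+1}}{k!}\le\frac{2^km_0^{k+1}}{k!}.
\end{equation}
We show that the loss in (\ref{eq:psi}) is made up by $D$-sets of another kind.

\claim{E}{At least $(k-1)(\rho-1)\Phi-o(n^\alpha)$ $D$-sets meet $A$ in exactly two vertices.}
Let $p$ be the number of pairs $W\subseteq M$ with $|\Lambda(W)|=k+1$. By Claim~D and (\ref{eq:double}), $(k+2)\binom m2-p-O(\ell)\le(k+2)m_0^2/2$. Since $(\rho^2-1)/2\ge\rho-1$, we get
\[
p\ge(k+2)(\rho-1)m_0^2-O(\ell).
\]

Note that $\Lambda(\{a,a'\})\cap I=E_a\cap E_{a'}$, and that the vertices outside $I$ contribute $o(n)=o(\ell^2)$ to the sum in (\ref{eq:double}). So by Claim~D, only $o(\ell^2)$ pairs in $M$ have $|E_a\cap E_{a'}|\le k$. Also $\sum_{a'\ne a}|E_a\cap E_{a'}|\le ke_a$. Hence a vertex $a\in M$ with $e_a<m$ lies in at least $m/(k+1)-1$ of these $o(\ell^2)$ pairs, and there are only $o(\ell)$ such vertices. It follows that at least $p-o(\ell^2)$ pairs $W=\{a,a'\}\subseteq M$ have $|\Lambda(W)|=k+1$ and $e_a,e_{a'}\ge m$.

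For such a pair, the sets $E_a\setminus\Lambda(W)$ and $E_{a'}\setminus\Lambda(W)$ are disjoint and each has at least $m-k-1$ elements. Choose any $k-1$ vertices in their union, say $i$ from the first and $k-1-i$ from the second. Let $a$ serve the first $i$ of them together with $k-i$ vertices of $\Lambda(W)$. Let $a'$ serve the others together with the remaining $i+1$ vertices of $\Lambda(W)$. By Theorem~\ref{thm:structure}(b), at least $\binom{2m-2k-2}{k-1}$ $D$-sets meet $A$ in $W$.

Summing over the pairs, and using $m\ge m_0$ and (\ref{eq:phi}), we obtain at least
\[
(k+2)(\rho-1)\frac{2^{k-1}m_0^{k+1}}{(k-1)!}-o(\ell^{k+1})\ \ge\ \frac{k(k+2)}2(\rho-1)\Phi-o(n^\alpha)
\]
$D$-sets. This is enough, as $k(k+2)/2\ge k-1$.
\closeclaim

By convexity, $\rho^{1-k}+(k-1)(\rho-1)\ge1$. Claims~C and~E together with (\ref{eq:psi}) therefore give (\ref{eq:goal}), and the theorem is proved.
\end{proof}

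\section{Conclusion}\label{sec:conc}

Without limits on sharing, arbitrarily large connected networks may have just two equilibrium outcomes. We have shown that this changes once every capacity is positive and smaller than the degree: there are then at least as many outcomes as people. For a fixed uniform capacity $k\ge1$ and minimum degree at least $k+s$, with $s\ge1$ fixed, the least number of outcomes is $(c_{k,s}+o(1))n^{s(sk+1)/(s+1)}$.

Three questions remain. (a) The examples $G_2$ that attain Theorem~\ref{thm:linear} have $X\ne\emptyset$. With $X=\emptyset$ and capacity $1$, the cycles $C_3$ and $C_5$ attain it too, while $K_{2,n-2}$ has $2n-3$ $D$-sets for $n\ge5$. Does $1\le\kappa<d$ always force $(2-o(1))n$ $D$-sets? (b) For fixed $s\ge2$, does $1\le\kappa\le d-s$ force $\Omega(n^s)$ $D$-sets? (c) Under the assumptions of Theorem~\ref{thm:main}, what is the least possible number of Nash subgraphs?

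\begin{thebibliography}{9}

\bibitem[Bramoull\'e and Kranton(2007)]{BK}
Y.~Bramoull\'e and R.~Kranton.
\newblock Public goods in networks.
\newblock {\em Journal of Economic Theory}, 135(1):478--494, 2007.

\bibitem[Cambie and Wagner(2022)]{CW}
S.~Cambie and S.~Wagner.
\newblock The minimum number of maximal independent sets in twin-free graphs.
\newblock arXiv:2211.04357, 2022.

\bibitem[Cygan et~al.(2015)]{Cygan}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\newblock {\em Parameterized Algorithms}.
\newblock Springer, 2015.

\bibitem[de~Bruijn and Erd\H{o}s(1948)]{dBE}
N.~G. de~Bruijn and P.~Erd\H{o}s.
\newblock On a combinatorial problem.
\newblock {\em Indagationes Mathematicae}, 10:421--423, 1948.

\bibitem[Deligkas et~al.(2025)]{DGJNY}
A.~Deligkas, G.~Gutin, M.~Jones, P.~R. Neary, and A.~Yeo.
\newblock Public goods games in directed networks with constraints on sharing.
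\newblock arXiv:2511.11475, 2025.

\bibitem[Gerke et~al.(2019)]{GGHN}
S.~Gerke, G.~Gutin, S.-H. Hwang, and P.~R. Neary.
\newblock Public goods in networks with constraints on sharing.
\newblock arXiv:1905.01693, 2019.

\bibitem[Gutin et~al.(2023)]{GNY}
G.~Z. Gutin, P.~R. Neary, and A.~Yeo.
\newblock Exact capacitated domination: on the computational complexity of uniqueness.
\newblock {\em Discrete Applied Mathematics}, 332:155--169, 2023. arXiv:2003.07106.

\bibitem[R\"odl(1985)]{Rodl}
V.~R\"odl.
\newblock On a packing and covering problem.
\newblock {\em European Journal of Combinatorics}, 6(1):69--78, 1985.

\end{thebibliography}

\end{document}
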